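# How to Finance Shared Optimizations for Users Who Never Meet

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An index or a materialized view is paid for once and can then serve many users. If those users visit at different times and none can afford it alone, a cloud that may never run a deficit can never build it. We determine how much utility a small deficit buys.

In our model, $n$ users with private valuations over $m$ optimizations bid one at a time, each under one identity. Their sequence is arbitrary but independent of the mechanism's coins. Suppose that valuations are monotone and submodular, and that every value and the total cost of the catalogue are at most a known $\mathrm{poly}(n)$ multiple of the smallest cost. We give a randomized posted-price mechanism whose expected deficit is at most a $\delta$ fraction of the catalogue's cost. For every set $S$ of optimizations, the users' expected utility is at least their value for $S$ minus $O(\log n\,\log(2/\delta))$ times its cost. We prove this factor optimal when $m\le\sqrt n$ and $2^{-n^{1/4}}\le\delta\le 1/8$.

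The deficit can instead be held to $O(\log n)$ times the largest cost on *every* run. The factor is then $O(\log^5 n)$, or $O(\log n\,\log 2m)$ for additive and substitutable optimizations. For arbitrary monotone valuations we give a similar expected-deficit guarantee relative to any online algorithm. Reporting values truthfully is a dominant strategy, and delaying a bid cannot raise worst-case utility. We make no running-time claim for the two submodular mechanisms.

## 1. INTRODUCTION

A cloud data service can speed up queries with indexes, views and replicas. Each such *optimization* has a fixed cost, and its value is known only to the users. The cloud must decide what to build and whom to charge while users come and go.

Two approaches are available. The regret-based approach of Dash et al. [9] builds an optimization once past users would have gained enough from it. It can add up demand over time, but it trusts the bids and may never recover the cost. The mechanisms of Upadhyaya, Balazinska and Suciu [20] are truthful and recover their costs, but they build only when the users who have bid and not yet left can pay in full. That paper proves no utility guarantee, and it reports that regret can do better when users do not overlap.

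We seek all three properties together: truthfulness, cost recovery, and high utility on every input. Exact cost recovery rules out the third. However, an arbitrarily small subsidy restores it, at a price that is only logarithmic in the subsidy. The reason is compounding. The cloud builds each optimization with a small probability and reinvests the expected revenue in raising that probability.

We measure utility by a *loss factor* $\beta$: in expectation, the users do as well as if they had been given any fixed set of optimizations from the start and had paid $\beta$ times its cost. Let $L=\lceil\log_2(nV/C_{\min})\rceil$, where $C_{\min}$ is the smallest cost and $V$ is a known bound on each user's value and on the catalogue's cost. For users who bid one at a time, in a sequence independent of our coins, we make four contributions.

First, for the additive and substitutable valuations of [20], we obtain loss factor $O(\log n\log 2m)$ with a deficit that never exceeds $3\lceil\log_2 n\rceil$ times the largest cost (Section 4).

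Second, in our main result, we handle all monotone submodular valuations. An expected deficit of a $\delta$ fraction of the catalogue's cost gives loss factor $O(L\log(2/\delta))$. A deficit that never exceeds $8L$ times the largest cost gives $O(L^5)$ (Section 5).

Third, for arbitrary monotone valuations, we turn any online algorithm into a truthful mechanism. Its expected deficit is an $O(\delta)$ fraction of what the algorithm spends. Its users lose, relative to the algorithm's allocation, a multiple of that spending that is polylogarithmic in $n$ and $1/\delta$ (Section 6).

Fourth, we prove a lower bound of $\Omega(\log n\log(1/\delta))$ for all truthful, individually rational mechanisms, when $m\le\sqrt n$ and $2^{-n^{1/4}}\le\delta\le1/8$. The main result is therefore tight in this range when $L=O(\log n)$. We also show that no polylogarithmic guarantee against the offline optimum holds for arbitrary monotone valuations (Section 7).

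## 2. MOTIVATING USE-CASE

In the astronomy workload of [20], a view costs about two dollars and saves a few cents per execution. Suppose the dataset is opened to outside researchers, each of whom runs one analysis and leaves.

EXAMPLE 1. *One optimization costs 1, and $n$ users with disjoint stays each value it at $1/4$. The online mechanisms of [20] never build it, and they forgo a total utility of $n/4-1$. The regret rule builds it after four users, and it loses the whole cost if no one else comes.*

EXAMPLE 2. *Suppose the cloud knows that all values are $1/4$. It builds at the start with probability $q=\delta$ and charges $1/4$ for access. The first user brings expected revenue $q/4$, which pays for raising $q$ to $5q/4$. After $O(\log(1/\delta))$ users the optimization exists with certainty and can be given away. Wherever the sequence stops, the expected deficit is at most $\delta$.*

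Example 2 avoids two difficulties. Values are private, so the right price is unknown. Optimizations also interact, so it is unclear which of them has earned a given payment.

## 3. A MECHANISM DESIGN PROBLEM

**Costs.** The catalogue is $J=\{1,\dots,m\}$. Building $j$ is irrevocable and costs $C_j>0$. We write $C(S)=\sum_{j\in S}C_j$, and use the same convention for other vectors. The cloud controls who may use what it has built.

**Values.** Users $1,\dots,n$ bid one at a time, where $n\ge2$ is known. User $i$ has value $v_i(S)$ for access to $S$ throughout her stay. The function $v_i$ is monotone, with $v_i(\emptyset)=0$. Write $v(A\mid B)=v(A\cup B)-v(B)$. We call $v$ *submodular* if $v(j\mid B)$ never increases as $B$ grows. For example, a workload is submodular if each of its queries uses the best single optimization available to it.

Stays may overlap. The input is arbitrary, but it is fixed before the mechanism tosses its coins.

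**Payments.** User $i$'s utility $U_i$ is her value for what she receives minus her payment. The *deficit* is the cost incurred so far minus the payments received. The *total utility* is the value delivered minus the cost incurred, which equals $\sum_iU_i$ minus the final deficit.

DEFINITION 1. *A mechanism has* subsidy $\delta$ *if, on every input, its expected deficit after each user is at most $\delta C(J)$. It has* cap $K$ *if its deficit never exceeds $KC_{\max}$. It has* loss factor $\beta$ *if, for every input and every $S\subseteq J$,*

$$\mathbb E\sum_iU_i\ \ge\ \sum_iv_i(S)-\beta\,C(S).\tag{1}$$

The same bound then holds for total utility, less $\delta C(J)$ or $KC_{\max}$. Table 1 collects the notation.

| Symbol | Description |
|---|---|
| $n,\ m$ | Numbers of users and optimizations |
| $C_{\min},\ C_{\max}$ | Smallest and largest cost |
| $\delta,\ K,\ \beta$ | Subsidy, cap and loss factor |
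| $\ell$ | $\lceil\log_2n\rceil$ |
| $V$ | Known upper bound on $C(J)$ and every $v_i(J)$ (Section 5) |
| $\eta,\ L$ | $C_{\min}/n$ and $\lceil\log_2(V/\eta)\rceil$ |

Table 1: Notation.

**Incentives.** All our mechanisms are *menu mechanisms*. Each user faces a menu of bundles and prices that depends only on earlier bids and on coins, and that contains a free option. She receives the option that is best according to her bid, and pays at once.

For arrival times we use the *model-free* notion of [20], in which a user maximizes her worst-case utility over future bids. Here, every bid after hers counts as a future bid.

PROPOSITION 1. *In a menu mechanism, for all coins and all other bids, reporting $v_i$ maximizes $U_i$ and gives $U_i\ge0$. Delaying a bid cannot increase the user's worst-case utility.*

PROOF. Her bid does not affect her menu, and later bids do not affect her outcome. If she delays and no one bids in the meantime, she faces the same menu with no larger values. □

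In particular, (1) is automatic for $S=\emptyset$, so below we assume $C(S)\ge C_{\min}$.

## 4. A MECHANISM FOR ADDITIVE AND SUBSTITUTABLE OPTIMIZATIONS

A valuation is *grouped* if the user has private disjoint groups $G\subseteq J$ with private values $w_G$, and she gains $w_G$ for each group of which she receives a member. Singleton groups give the additive valuations of [20]. A single group gives the substitutable ones.

### 4.1 Building Block: Random Thresholds

Fix $R\ge0$. An *account* $f$ has a cost $c_f\le C_{\max}$ and a balance $r_f(i)$, which starts at $r_f(0)=0$ and has increments in $[0,1/2]$. Its threshold is $\theta_f=R-X_f$, where the $X_f$ are independent exponential variables with mean 4. The account is *open at step $i$* if $\theta_f\le r_f(i-1)$, and *closed* otherwise.

Let $Y_f(i)$ be the sum of the account's increments at open steps before $i$, minus 1 if it is open at step $i$. This is its profit in units of $c_f$. Let $D(i)=-\sum_fc_fY_f(i)$.

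LEMMA 1. *Consider $d$ accounts, ordered so that the balances of each are determined by the thresholds of earlier accounts. Let $\varepsilon=4e^{-R/4}$. The increments of an account at its closed steps sum to at most $R+1/2$. For all $i$ and $K$,*

$$\mathbb E\,D(i)\le\varepsilon\sum_fc_f,\qquad\Pr[D(i)>KC_{\max}]\le e^{\varepsilon d-K}.$$

PROOF. The first claim holds because a closed step begins with a balance below $\theta_f\le R$.

Fix $f$, condition on the earlier thresholds, and drop the subscript. Then $r=r(i-1)$ is a constant. Put $Y'=(r-\theta-3/2)\mathbf 1[\theta\le r]$. Given $\theta\le r$, memorylessness shows that $r-\theta$ is distributed as $X+(r-R)^+$. Since $\mathbb EX=4$ and $\mathbb Ee^{3/2-X}=e^{3/2}/5<1$, we get $\mathbb EY'\ge0$ and $\mathbb Ee^{-Y'}\le1$.

If $\theta>0$, the first open step begins with a balance below $\theta+1/2$, so $Y(i)\ge Y'$. If $\theta\le0$, then $Y(i)=r-1\ge\max(-1,Y'+\theta)$. As $\mathbb E(-\theta)^+=\varepsilon$ and $\Pr[\theta\le0]=\varepsilon/4$, it follows that

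$$\mathbb EY(i)\ge-\varepsilon,\qquad\mathbb Ee^{-Y(i)}\le1+\varepsilon .$$

The first inequality bounds $\mathbb ED(i)$. By Jensen's inequality, the second gives $\mathbb E\,e^{-c_fY_f(i)/C_{\max}}\le e^\varepsilon$ under the same conditioning. Integrating out the thresholds from last to first yields $\mathbb Ee^{D(i)/C_{\max}}\le e^{\varepsilon d}$. Markov's inequality finishes the proof. □

### 4.2 Offer$^{\text{On}}$ Mechanism

Mechanism 1 lets several prices for each optimization compete. A discounted offer opens once the revenue that it *would have earned* passes a random threshold.

---
**Mechanism 1. Offer$^{\text{On}}$**, with parameters $R$ and $K$.

1. For each $j$ and $k=0,\dots,\ell$, create an offer $(j,k)$ of access to $j$ at price $2^{-k}C_j$. Sort all offers by increasing price, with ties in a fixed order.
2. The full-price offers $(j,0)$ are always open. Each discounted offer $(j,k)$ has an account of cost $C_j$, and is open when that account is.
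3. For each user $i$:
   - If $D(i)>KC_{\max}$, *halt*: from now on, sell only at full price.
   - Build the optimizations of all open discounted offers.
   - For each of her groups $G$, sell her the first open offer for a member of $G$ if its price is at most $w_G$, building if necessary.
   - Add $2^{-k}$ to the balance of each discounted offer $(j,k)$ that she bought, or would have bought had that offer been open.
---

### 4.3 Properties

THEOREM 1. *For grouped valuations:*

*(a) With $R=4\ln(4\ell/\delta)$, $0<\delta\le1$ and $K=\infty$, Offer$^{\text{On}}$ has subsidy $\delta$. Inequality (1) holds on every run, without the expectation, with $\beta=1+\ell(2R+1)$.*

*(b) With $R=4\ln(4m)$ and $K=3\ell$, it has cap $3\ell$ and loss factor $2+\ell(2R+1)=O(\log n\log2m)$.*

PROOF. We first ignore halting.

*Cost recovery.* Whether a user would buy an offer depends only on her bid and on which earlier offers are open. By induction along the order, Lemma 1 applies with $d=m\ell$. Increments at open steps are actual revenue, and full-price sales pay for themselves. Hence the deficit during and after user $i$'s turn is at most $D(i)$. In case (a), $\varepsilon=\delta/\ell$, so $\mathbb ED(i)\le\delta C(J)$.

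*Utility.* Fix $S$. For each user and each of her groups $G$ that meets $S$, choose $j\in G\cap S$. Let $\pi\le C_j$ be the minimum of $w_G$ and the lowest open price in $G$. Her utility from $G$ is $w_G-\pi$.

If $\pi>2^{-\ell}C_j$, some discounted offer $(j,k)$ has price in $[\pi/2,\pi)$. That offer is closed and she would have bought it, so its balance grows by at least $\pi/(2C_j)$. Each $j$ is chosen at most once per user. By Lemma 1, the amounts $\pi$ assigned to $j$ sum to at most

$$n2^{-\ell}C_j+2\ell(R+1/2)C_j.$$

Summing over $j\in S$ proves (a).

*Halting.* In case (b) the halting rule enforces the cap. Here $\varepsilon d=\ell$, so the mechanism halts with probability at most $ne^{-2\ell}\le1/n$. The utility bound above holds for the users before the halt. Each later user obtains at least $v_i(S)-C(S)$. Halting therefore adds at most $C(S)$ to the expected loss. □

## 5. MECHANISMS FOR SUBMODULAR VALUATIONS

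Theorem 1 relies on users buying in order of price. A submodular user need not do so, since she may prefer one expensive view to many cheap indexes. We therefore sell nested *service tiers*, and decide separately which optimizations deserve credit for the revenue. Throughout this section, valuations are submodular and $V,\eta,L$ are as in Table 1.

### 5.1 Tier$^{\text{On}}$ Mechanism

The tier prices are $P_0=0$ and $P_k=2^{k-1}\eta$ for $1\le k\le L$. Thus $2P_L\ge V$. As in Example 2, a number $q_j$ bounds the probability that $j$ has been built for the tiers. Half of it is spent on the free tier, and the rest is spread evenly over the paid tiers.

---
**Mechanism 2. Tier$^{\text{On}}$**, with parameter $0<\delta\le1$.

1. Set $q_j\leftarrow\delta$. Draw independent exponential *clocks* $X_{jk}$ of mean 1, for $j\in J$ and $0\le k\le L$.
2. For each user:
   - Let $x_j=q_j/(2L)$ and $F=\{j:q_j\ge1\}$.
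   - Build $T_0=F\cup\{j:X_{j0}\le Lx_j\}$ and $T_k=\{j:X_{jk}\le x_j\}$ for $1\le k\le L$.
   - For each tier $k$ and each $A\subseteq J$, offer $T_0\cup\dots\cup T_k\cup A$ at price $P_k+2C(A)$. Give her the best pair $(k,A)$, with ties in a fixed order, and build $A$.
   - Compute the credits $g$ defined below, and set $q_j\leftarrow q_j\bigl(1+g_j/(20LC_j)\bigr)$.
---

The credits depend on the current $q$ and the user's bid $v$. They are expectations over a fresh set of clocks, so $q$ is a deterministic function of the bids.

Let $(k,A)$ be the user's random choice and $B$ her bundle. Her expected utility and the cloud's expected margin are

$$u=\mathbb E[v(B)-P_k-2C(A)],\qquad\Pi=\mathbb E[P_k+C(A)].$$

*The first credit* measures what she still lacks. Let $T'$ be an independent copy of $T_1$, and set

$$g^{(1)}_j=\mathbb E\bigl(v(j\mid B\cup T')-\eta\bigr)^+.$$

*The second credit* measures marginal values while the free tier is being assembled. A set $H(s)$ starts from $F$ and grows over $s\in[0,L]$ in two ways. Each $j$ joins it at time $X_{j0}/x_j$. In addition, whenever some $j$ satisfies $e^{s-L}v(j\mid H)\ge2C_j$, the lowest-numbered such $j$ is *bought* and joins immediately. Set

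$$g^{(2)}_j=\int_0^Le^{s-L}\,\mathbb E\,v(j\mid H(s))\,ds,\qquad z=\sum_jx_jg^{(2)}_j.$$

The mechanism uses the mixture

$$g=(1-\lambda)g^{(1)}+\lambda g^{(2)},\qquad\lambda=\frac{6\Pi}{6\Pi+z},$$

with $\lambda=1$ if the denominator is zero.

### 5.2 Properties

The next lemma is the core of the analysis. It says that the user's payments can finance the credits. It also says that she likes our menu essentially as much as buying optimizations separately at the prices $g_j$.

LEMMA 2. *The credits satisfy:*

*(i) $0\le g_j\le2LC_j$, and $g_j=0$ for $j\in F$;*

*(ii) $\sum_jx_jg_j\le10\,\Pi$;*

*(iii) $v(S)-g(S)\le u+\eta(|S|+1)$ for every $S\subseteq J$.*

PROOF. The user could add $j$ to $A$, so $v(j\mid B)\le2C_j$. Submodularity gives $g^{(1)}_j\le2C_j$. The buying rule gives $g^{(2)}_j\le2LC_j$. Both $B$ and $H(s)$ contain $F$. This proves (i).

*Step 1: the value of one more tier is bounded by the revenue.* Let $Z=v(T'\mid B)$. We claim that for $1\le h\le L$,

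$$\Pr[Z>P_h]\le2\Pr[k\ge h].\tag{2}$$

Suppose that $k<h$ and $Z>P_h$, and replace $T_h$ by $T'$. The options below tier $h$ are unchanged, so each gives utility at most $v(B)-2C(A)$. The option $(h,A)$ now contains $B\cup T'$, so it gives at least $v(B)+Z-P_h-2C(A)$, which is strictly more. After the replacement she therefore chooses a tier of at least $h$.

The replacement preserves the distribution of the tiers. Hence $\Pr[k<h,\ Z>P_h]\le\Pr[k\ge h]$, which proves (2).

The intervals $[P_h,2P_h]$ cover $[\eta,V]$, and $\sum_{h\le k}P_h\le2P_k$. Therefore

$$\mathbb E(Z-\eta)^+\le\sum_{h=1}^LP_h\Pr[Z>P_h]\le4\,\mathbb EP_k\le4\Pi.\tag{3}$$

*Step 2: the first credit.* Let $\phi_j=\bigl(v(j\mid B\cup(T'\setminus\{j\}))-\eta\bigr)^+$. This variable is independent of the event $j\in T'$, which has probability $1-e^{-x_j}$. So

$$x_jg^{(1)}_j=x_je^{-x_j}\,\mathbb E\phi_j\le(1-e^{-x_j})\,\mathbb E\phi_j=\mathbb E\bigl[\mathbf 1[j\in T']\,\phi_j\bigr].$$

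Submodularity gives $\sum_{j\in T'}v(j\mid B\cup(T'\setminus\{j\}))\le Z$, and hence $\sum_{j\in T'}\phi_j\le(Z-\eta)^+$. By (3),

$$\sum_jx_jg^{(1)}_j\le4\Pi.\tag{4}$$

For any sets $S$ and $W$, monotonicity and submodularity give

$$v(S)\le v(W)+\sum_{j\in S}v(j\mid W).\tag{5}$$

Take $W=B\cup T'$. Since $\mathbb Ev(B)\le u+2\Pi$ and $\mathbb EZ\le\eta+4\Pi$, we obtain

$$v(S)-g^{(1)}(S)\le u+6\Pi+\eta(|S|+1).\tag{6}$$

*Step 3: the second credit.* Let $A(s)$ be the set bought by time $s$, and let

$$\Phi(s)=e^{s-L}v(H(s))-2C(A(s)).$$

This quantity starts nonnegative, and purchases never decrease it. Between jumps it grows at rate $e^{s-L}v(H(s))$. The clock of each $j\notin H(s)$ rings at rate $x_j$, which raises $\Phi$ by $e^{s-L}v(j\mid H(s))$. Consequently

$$\mathbb E\Phi(L)\ge\int_0^Le^{s-L}\,\mathbb Ev(H(s))\,ds+z.$$

Now $H(L)=T_0\cup A(L)$, so $\Phi(L)$ is the utility of the menu option $(0,A(L))$. Thus $\mathbb E\Phi(L)\le u$.

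Apply (5) with $W=H(s)$, multiply by $e^{s-L}$, integrate, and take expectations. This gives $(1-e^{-L})v(S)\le u-z+g^{(2)}(S)$. Since $e^{-L}V\le\eta$,

$$v(S)-g^{(2)}(S)\le u-z+\eta.\tag{7}$$

*Step 4: mixing.* We chose $\lambda$ so that $(1-\lambda)6\Pi=\lambda z$. In the corresponding mixture of (6) and (7) these two terms cancel, which proves (iii). By (4), $\sum_jx_jg_j\le4\Pi+\lambda z\le10\Pi$, which proves (ii). □

THEOREM 2. *For monotone submodular valuations bounded by $V$, Tier$^{\text{On}}$ has subsidy $\delta$ and loss factor $2+22L\ln(2/\delta)$.*

PROOF. Because $q$ does not depend on the actual clocks, each user's actual expected utility is her $u$. Her expected payment, net of the cost of building $A$, is at least her $\Pi$.

*Cost recovery.* The tiers only grow, and $j$ lies in some tier with probability at most $2Lx_j=q_j$. Their expected cost is thus at most $\sum_jC_jq_j$, which starts at $\delta C(J)$. By Lemma 2(ii), a user increases this sum by

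$$\sum_j\frac{q_jg_j}{20L}=\frac1{10}\sum_jx_jg_j\le\Pi.$$

Hence the expected deficit is always at most $\delta C(J)$.

*Utility.* Let $g_{ij}$ be user $i$'s credit to $j$. By Lemma 2(i), each update multiplies $q_j$ by at most $1.1$, and updates stop once $q_j\ge1$. Since $\ln(1+y)\ge y/1.1$ for $0\le y\le0.1$,

$$\sum_ig_{ij}\le22LC_j\ln(2/\delta).$$

Now sum Lemma 2(iii) over the users, and use $n\eta(|S|+1)\le2C(S)$. □

### 5.3 Cap$^{\text{On}}$ Mechanism

Theorem 2 bounds the deficit in expectation. To bound it on every run, we use Tier$^{\text{On}}$ only to draw up a shortlist, and we finance that shortlist with accounts. Set

$$R=4\ln(4m),\qquad\gamma=8L(4L+1)+2,\qquad M=\gamma(R+1)+4L.$$

Simulate Tier$^{\text{On}}$ on the bids, with costs $MC_j$, bound $MV$ and $\delta=C_{\min}/C(J)$. Let $S_i$ be the set that the simulation has built by the end of user $i$'s turn, with $S_0=\emptyset$. Order optimizations by their time of entry into this set, with ties by index. Let $\mathrm{pred}(j)$ be the set of those before $j$.

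---
**Mechanism 3. Cap$^{\text{On}}$.** Each $j$ has one account, of cost $C_j$. For each user $i$:

1. Let $O_i$ be the members of $S_{i-1}$ whose accounts are open. If building $O_i$ would raise the deficit above $8LC_{\max}$, halt and sell only at full price from now on. Otherwise build it.
2. Draw $\varphi_i$ uniformly from $\{P_1,\dots,P_L\}$. Call $i$ *billed* if the fees collected so far are less than $C(S_{i-1})$. Her fee is $\varphi_i$ if she is billed and $\varphi_i\le C(S_{i-1})$, and is zero otherwise.
3. She may decline, or pay the fee for $O_i$ and the right to buy any other optimizations at full price. She accepts when indifferent.
4. Let $a_{ij}=\min\{C_j,\ v_i(j\mid\mathrm{pred}(j))\}$ for $j\in S_{i-1}$, and $a_{ij}=0$ otherwise. Add $a_{ij}/(\gamma C_j)$ to the balance of $j$.
---

THEOREM 3. *For monotone submodular valuations bounded by $V$, Cap$^{\text{On}}$ has cap $8L$ and loss factor $O(L^5)$.*

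PROOF. The cap holds by construction. We analyze the process without halting, and then show that halting is unlikely.

We use two facts. First, $v_i(W)\ge\sum_{j\in W}v_i(j\mid\mathrm{pred}(j))$ for $W\subseteq S_i$, with equality for $W=S_i$. Second, for $\eta\le y\le V$, the draw $\varphi_i$ lies in $[y/2,y]$ with probability at least $1/L$.

*Utility.* Let $\omega_i=\max_A\,[v_i(O_i\cup A)-C(A)]$ be user $i$'s utility before the fee. She could buy $S_i\setminus S_{i-1}$ together with every $j\in S_{i-1}\setminus O_i$ that has $a_{ij}=C_j$. By the first fact,

$$\omega_i\ge v_i(S_i)-C(S_i\setminus S_{i-1})-\sum_{j\in S_{i-1}\setminus O_i}a_{ij}.$$

Lemma 1 then gives $\sum_i\omega_i\ge\sum_iv_i(S_i)-\gamma(R+1)C(S_n)$.

The fee reduces a billed user's utility by at most $y_i=\min\{\omega_i,C(S_{i-1})\}$. By the second fact, she pays at least $(y_i-\eta)/(2L)$ in conditional expectation. All fees together are at most $2C(S_n)$. So the fees reduce expected utility by at most $C_{\min}+4L\,\mathbb EC(S_n)$, and

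$$\mathbb E\sum_iU_i\ge\mathbb E\Bigl[\sum_iv_i(S_i)-MC(S_n)\Bigr]-C_{\min}.$$

The bracket is at least the total utility of the simulation. By Theorem 2, its expectation is at least $\sum_iv_i(S)-M(\beta_0+1)C(S)$, where $\beta_0=2+22L\ln(2C(J)/C_{\min})$. Since $m\le C(J)/C_{\min}\le2^L$, we have $\beta_0=O(L^2)$ and $M=O(L^3)$.

*Halting.* Condition on the simulation and fix $h<i$. Let $\Gamma=C(O_i\setminus S_{h-1})$. For $h<t<i$, let $z_t=\sum_{j\in O_t\setminus S_{h-1}}a_{tj}$, and let $Z=\sum_tz_t$.

The accounts outside $S_{h-1}$ receive nothing up to and including step $h$. Applying Lemma 1 to them, with $\varepsilon=1/m$, shows that

$$\Gamma-Z/\gamma\le4LC_{\max}\tag{8}$$

except with probability $e^{1-4L}$.

Condition on the thresholds as well, and suppose $\Gamma>0$. The variables $\xi_t=(z_t/2)\mathbf 1[z_t/2\le\varphi_t\le z_t]$ are independent and lie in $[0,\Gamma]$. Their means sum to at least $(Z-n\eta)/(2L)\ge(Z-\Gamma)/(2L)$. Using $\mathbb Ee^{-\xi_t/\Gamma}\le e^{-\mathbb E\xi_t/(2\Gamma)}$ and Markov's inequality, we get

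$$\sum_t\xi_t\ge\frac{Z-\Gamma}{4L}-4L\Gamma\tag{9}$$

except with probability $e^{-4L}$. Since $n\le2^L$, these bounds hold for all pairs $h<i$, except with probability $4n^2e^{-4L}\le2^{-L}$.

Assume that they do. Given $i$, let $h\le i$ be the last unbilled user; user 1 is always unbilled. The fees collected before $h$ cover $C(S_{h-1})$. So if $h=i$, or if $\Gamma\le8LC_{\max}$, building $O_i$ respects the cap.

Otherwise (8) gives $Z\ge\gamma\Gamma/2$, and (9) gives $\sum_t\xi_t\ge\Gamma$. Each user $t$ with $h<t<i$ is billed and has $z_t\le\min\{\omega_t,C(S_{t-1})\}$, so she pays at least $\xi_t$. The fees therefore cover all of $O_i$.

Thus halting has probability at most $2^{-L}$. It costs at most $2^{-L}nV\le C_{\min}$ in expected utility. The loss factor is at most $M(\beta_0+1)+2=O(L^5)$. □

## 6. A MECHANISM FOR ARBITRARY VALUATIONS

When optimizations complement each other, choosing them online can be hard even with known values (Proposition 2). We therefore compete with an arbitrary online algorithm. Such an algorithm sees the true $v_i$ and then chooses $S_i\supseteq S_{i-1}$, where $S_0=\emptyset$. It ignores incentives and collects nothing.

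The Wrap$^{\text{On}}$ mechanism simulates the algorithm on the bids and treats its current set as a single *virtual* optimization. Every user may buy any real optimization at full price. Define $\hat v_i(W)=\max_A[v_i(W\cup A)-C(A)]$. User $i$'s value for the virtual optimization is

$$\omega_i=\hat v_i(S_{i-1})-\hat v_i(\emptyset)\ \in\ [0,\,C(S_{i-1})].$$

Users with $S_{i-1}\ne\emptyset$ are divided into phases according to the value of $\Gamma=2^{\lceil\log_2C(S_{i-1})\rceil}$. Each phase runs a fresh copy of Offer$^{\text{On}}$, with the parameters of Theorem 1(a), for a virtual optimization of cost $\Gamma$. Its full-price offer is omitted. Once a discounted offer opens, the cloud builds $S_{i-1}$ for each remaining user $i$ of the phase. This costs at most $\Gamma$ in total.

THEOREM 4. *For monotone valuations, any online algorithm and $0<\delta\le1$, Wrap$^{\text{On}}$ is a menu mechanism whose expected deficit after user $i$ is at most $4\delta\,\mathbb EC(S_i)$. On every run,*

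$$\sum_iU_i\ge\sum_iv_i(S_i)-(1+4\beta)\,C(S_n),$$

*where $\beta=O(\ell\log(2\ell/\delta))$ is the factor of Theorem 1(a).*

PROOF. User $i$'s menu depends only on earlier bids and on coins. Condition on the algorithm's coins, which fixes the phases and the values $\omega_i$.

The proof of Theorem 1(a) needed the full-price offer only for the bound $\pi\le C_j$. Here that bound follows from $\omega_i\le\Gamma$. A phase therefore has expected deficit at most $\delta\Gamma$, and its users fall short of $\sum_i\hat v_i(S_{i-1})$ by at most $\beta\Gamma$. Users before the first phase obtain $\hat v_i(\emptyset)$ exactly.

The numbers $\Gamma$ of the phases begun by time $i$ sum to at most $4C(S_i)$. Finally, $\hat v_i(S_{i-1})\ge v_i(S_i)-C(S_i\setminus S_{i-1})$, and these last costs sum to $C(S_n)$. □

The *social cost* [19] is the cost incurred plus the value forgone relative to $\sum_iv_i(J)$. By Theorem 4, an $\alpha$-competitive algorithm for social cost yields an $O(\alpha\beta)$-competitive truthful mechanism with the stated deficit.

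## 7. EVALUATION: LOWER BOUNDS

We evaluate the mechanisms against the best that any mechanism can do.

### 7.1 Subsidy and Loss

Consider users with disjoint stays, so that each user's access and payment are settled before the next user arrives. We require only that, in expectation over the coins, a truthful bid is optimal and gives nonnegative utility. The mechanism may build in response to the current bid.

THEOREM 5. *Let there be $m\le n$ optimizations of cost 1, and let $0\le\delta<1/4$. Put $\rho=\lfloor n/m\rfloor$ and $\Lambda=\min\{\ln\frac1{4\delta},\,\rho/2\}$. Every such mechanism with subsidy $\delta$ has loss factor*

$$\beta\ \ge\ \frac\Lambda4\Bigl(1+\ln\frac\rho{2\Lambda}\Bigr)-\delta,$$

*even if each user wants only one optimization and values it at no more than $1/4$.*

PROOF. Let $b=1/4$ and $a=\Lambda/(2\rho)\le b$. There are $\rho$ rounds, each with one user per optimization. Any remaining users come last and have value zero. Values $z\in[a,b]$ are independent, with $\Pr[z\ge s]=a/s$ for $s\in[a,b]$. Thus $\mathbb Ez=a(1+\ln(b/a))$.

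Fix a user. Let $y(s)$ be her probability of service when she bids $s$, averaged over earlier values and coins. By truthfulness, her utility at value $z$ is at least $\int_a^zy(s)\,ds$. Her expected utility is therefore at least $\int_a^b(a/s)\,y(s)\,ds$. Her expected value received equals this integral plus $a\,y(b)$. So her expected payment is at most $a\,y(b)$.

Let $q$ be the probability that her optimization exists before her bid is read, and $d$ the probability that it is built during her turn. The first event is independent of $z$, and $\Pr[z=b]=a/b$. Hence $y(b)\le q+db/a$. In expectation, she pays at most $aq+bd$ and receives value at most $q\,\mathbb Ez+bd$.

Let $Q_r$ be the expected number of optimizations built by the end of round $r$. The numbers $q$ of round $r$ sum to at most $Q_r$, and so do the numbers $d$ of rounds $1,\dots,r$. The subsidy constraint gives

$$Q_r\le\delta m+a\sum_{s\le r}Q_s+bQ_r.$$

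Since $a+b\le1/2$, we have $Q_r\le2\delta m+2a\sum_{s<r}Q_s$. By induction,

$$Q_r\le2\delta m(1+2a)^{r-1}\le2\delta me^\Lambda\le m/2.$$

The expected total utility is thus at most $\sum_rQ_r\,\mathbb Ez+bQ_\rho-Q_\rho\le\frac12\rho m\,\mathbb Ez$. The users' expected utility exceeds this by at most $\delta m$. On the other hand, $\mathbb E\sum_iv_i(J)=\rho m\,\mathbb Ez$. Averaging (1) with $S=J$ gives $\beta\ge\frac12\rho\,\mathbb Ez-\delta$, which is the claim. □

For large $n$, the theorem has three consequences.

- **Exact recovery costs a linear factor.** For $m=1$ and $\delta=0$, we get $\beta\ge n/8$, even if costs need only be recovered in expectation.
- **Theorem 2 is tight.** For $m\le\sqrt n$ and $2^{-n^{1/4}}\le\delta\le1/8$, we get $\beta=\Omega(\log n\log(1/\delta))$. These instances allow $V=m$, so that $L=O(\log n)$.
- **Theorem 1(b) is tight for its cap.** With unit costs, cap $3\ell$ implies subsidy $3\ell/m$. For $\ell^2\le m\le\sqrt n$, we get $\beta=\Omega(\log n\log m)$.

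### 7.2 Complementary Optimizations

PROPOSITION 2. *For each $n\ge2$ there is a catalogue of at most $4n^4$ unit-cost optimizations with the following property. For every randomized online algorithm, even one that sees true values, there are monotone valuations bounded by $C(J)$ and a nonempty set $S$ such that the expected total utility is at most $\sum_iv_i(S)-\frac n6C(S)$.*

PROOF. Take a prime $p\in[n^2,2n^2]$ and let $J=\mathbb F_p^2$. For $\tau\in\{0,1\}^n$, let $S_\tau$ be the graph of the polynomial with coefficient vector $\tau$. These sets have size $p$ and pairwise intersections smaller than $n$. Any $r\le n$ of them thus have a union of size at least $rp/2$.

Draw $\sigma\in\{0,1\}^n$ uniformly. User $i$ has value $p$ for a bundle that contains some $S_\tau$ with $\tau$ agreeing with $\sigma$ on the first $i$ bits. She has value zero for other bundles.

Let $r$ be the number of sets $S_\tau$ that the algorithm completes, truncated at $n$. A set completed at time $t$ suits user $i\ge t$ with conditional probability at most $2^{t-i}$. So each of the first $n$ completed sets suits at most two users in expectation. The expected number of satisfied users is therefore at most $2\mathbb Er+n\Pr[r=n]\le3\mathbb Er$.

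The expected total utility falls short of $\sum_iv_i(S_\sigma)=np$ by at least

$$p\bigl((n-3\mathbb Er)^++\mathbb Er/2\bigr)\ge np/6.$$

Some fixed $\sigma$ attains this bound, and $C(S_\sigma)=p$. □

## 8. RELATED WORK

The problem, the two valuation classes of Section 4, and the use of model-free truthfulness come from [20]. Our accounts are a randomized form of the regret of [9], with forgone revenue in place of forgone value.

*Offline cost sharing.* For one optimization, the Shapley mechanism [18] loses a logarithmic multiple of the cost [19]. Dobzinski et al. [10] showed that this is unavoidable, and Theorem 5 borrows their use of the equal-revenue distribution. Dobzinski and Ovadia [11] obtain logarithmic guarantees for combinatorial valuations. Georgiou and Swamy [15] give black-box reductions to approximation algorithms. All of these mechanisms see every bid before building. In the range where our bounds are tight, going online multiplies the logarithmic loss by $\Theta(\log(1/\delta))$.

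*Online mechanisms.* Brenner and Schäfer [7] characterize group-strategyproof online cost sharing and derive incremental mechanisms from online algorithms. A mechanism that charges incremental costs serves no one in Example 1. Blum et al. [5] price goods with increasing marginal costs, and note that decreasing marginal costs are difficult under adversarial arrivals. Blum, Mansour and Yang [6] treat decreasing marginal costs for i.i.d. unit-demand buyers. Bender et al. [4] steer online set cover by prices, with clients who must be served. Awerbuch, Azar and Meyerson [3] use random prices to make online admission algorithms truthful, and the fees of Section 5.3 follow that idea. To our knowledge, no earlier work gives the trade-off between deficit and utility studied here.

*Online algorithms.* Committing with exponentially growing probability goes back to Awerbuch et al. [2]. Multiplicative updates are standard in online covering [1, 8]. Elmachtoub and Levi [12] use cost-sharing mechanisms to design online selection algorithms. The closest algorithmic result is that of Gupta and Levin [16] for online submodular cover. Their ratio is a product of two logarithms, like that of Theorem 2, but their model has no private values and no payments. Step 3 of Lemma 2 adapts the exponential clocks of Vondrák [21] and the exponential weights of Filmus and Ward [14] and Feldman [13]. The new ingredient is the link to revenue, through inequality (2) and the mixture of the two credits.

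*Multiple identities.* False names are studied in [20] and by Mazorra [17]. Our mechanisms do not resist them. A user who submits fake bids until she sees an offer open makes the input depend on the coins. The caps still hold in that case, but our bounds in expectation need not.

## 9. CONCLUSIONS

We studied how a cloud can finance optimizations for users who bid one at a time and may never overlap. Exact cost recovery forces a loss factor linear in $n$. For submodular valuations in a polynomial range, and for the values of $m$ and $\delta$ in Section 7.1, a subsidy $\delta$ makes the optimal loss factor $\Theta(\log n\log(1/\delta))$. In the same value range, a reserve of $O(\log n)$ times the largest cost gives a polylogarithmic loss factor without ever being overdrawn.

We have not determined the smallest such reserve, or whether the factor $O(L^5)$ of Theorem 3 can be reduced to $O(L^2)$. The mechanisms of Section 5 use exact expectations and exact best choices from a menu, and we have not addressed their running time.

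## REFERENCES

[1] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.

[2] B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. In *STOC*, 1996.

[3] B. Awerbuch, Y. Azar, and A. Meyerson. Reducing truth-telling online mechanisms to online optimization. In *STOC*, 2003.

[4] M. Bender, A. Desai, J. He, O. Thompson, and P. Upreti. Dynamic pricing algorithms for online set cover. arXiv:2409.15094.

[5] A. Blum, A. Gupta, Y. Mansour, and A. Sharma. Welfare and profit maximization with production costs. In *FOCS*, 2011.

[6] A. Blum, Y. Mansour, and L. Yang. Online allocation and pricing with economies of scale. In *WINE*, 2015.

[7] J. Brenner and G. Schäfer. Online cooperative cost sharing. In *CIAC*, 2010.

[8] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.*, 2009.

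[9] D. Dash, V. Kantere, and A. Ailamaki. An economic model for self-tuned cloud caching. In *ICDE*, 2009.

[10] S. Dobzinski, A. Mehta, T. Roughgarden, and M. Sundararajan. Is Shapley cost sharing optimal? *Games Econ. Behav.*, 2018.

[11] S. Dobzinski and S. Ovadia. Combinatorial cost sharing. In *EC*, 2017.

[12] A. Elmachtoub and R. Levi. From cost sharing mechanisms to online selection problems. *Math. Oper. Res.*, 2015.

[13] M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.

[14] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[15] K. Georgiou and C. Swamy. Black-box reductions for cost-sharing mechanism design. In *SODA*, 2012.

[16] A. Gupta and R. Levin. The online submodular cover problem. In *SODA*, 2020. Revised version, arXiv:2510.08883.

[17] B. Mazorra. On the optimality of Shapley value mechanism for funding public excludable goods under Sybil strategies. arXiv:2312.17058.

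[18] H. Moulin and S. Shenker. Strategyproof sharing of submodular costs: Budget balance versus efficiency. *Economic Theory*, 2001.

[19] T. Roughgarden and M. Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. *J. ACM*, 2009.

[20] P. Upadhyaya, M. Balazinska, and D. Suciu. How to price shared optimizations in the cloud. *PVLDB*, 5(6), 2012.

[21] J. Vondrák. *Submodularity in Combinatorial Optimization*. PhD thesis, Charles University, 2007.
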